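# THE PRICE OF ERGODIC DEPENDENCE IN FORECASTING A HÖLDER CONDITIONAL HAZARD FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We forecast a bounded conditional hazard function, Hölder of order at most one, at the current value of a covariate in a compact metric space. The error is uniform over a time interval and is measured at a fixed confidence level. The data are stationary and ergodic, and each response depends on the past only through its covariate. No mixing or small ball condition is imposed, and the covariates may depend on earlier responses. On every infinite compact doubling space we determine the minimax error up to a factor $1+o(1)$, both for ergodic and for independent data, the covariate law being arbitrary in both cases. The answers are given by two capacities of the space, whose ratio is at most two. Thus arbitrary dependence costs asymptotically at most half of the sample. For Lipschitz hazards on a cube of dimension at most five it costs exactly half. On infinite-dimensional spaces whose packing radius $\delta(N)$ is regularly varying in $\log N$, both minimax errors are equivalent to $\delta(n)$.

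AMS Mathematics Subject Classification: 62G05, 62G20, 62M20, 62N02.

Key words and phrases: Conditional hazard function, ergodic process, functional data, exact minimax constant, capacity.

## 1. Introduction

The conditional hazard function describes how the instantaneous risk of an event depends on a covariate. Kernel estimation of this function goes back to [1] for vector covariates and to [2] for functional ones. The general functional methodology is presented in [3].

Much of the later work tries to replace mixing by ergodicity. This programme was developed for regression in [4], and Bassoudi, Belguerna, Daoudi and Laala [5] apply it to a local linear estimator of the hazard. These papers supplement ergodicity with a hypothesis on conditional small ball probabilities. At a fixed covariate value some such hypothesis is needed, because an ergodic process can avoid a ball for an arbitrarily long time. It remains to know what dependence costs when no such hypothesis is made.

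We answer this question in the forecasting problem, where the hazard is wanted at the covariate that has just been observed. Recurrence, in the spirit of Kac [6], then replaces the small ball hypothesis. It has long been used for forecasting without mixing [7]. Rates without mixing are known for nearest neighbours under arbitrary sampling [8], for Markov chains [9] and for renewal processes [10], and [11] obtains random rates under martingale errors. These results do not give exact constants. Exact constants in the uniform norm were found by Korostelev [12] and Donoho [13], and extended to anisotropic classes [14] and to independent random designs [15]. For independent functional data, [16] and [17] study optimal rates. To our knowledge, no exact minimax result is available over all ergodic designs for the conditional hazard.

For a bounded Hölder hazard, and responses that depend on the past only through the current covariate, we prove the following.

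* On a compact doubling space, the minimax error for independent data is determined by the capacity of an explicit kernel. For ergodic data it is determined by an ordered version of this capacity, which is at most twice as large. One local constant estimator attains both bounds to within any prescribed relative error, and it supplies a confidence band. So on these classes a local linear fit cannot improve the worst-case error.
* The factor two is attained for Lipschitz hazards on cubes of dimension at most five. From dimension six on, evenly spread designs are no longer least favourable.
* On infinite-dimensional compact spaces with regular packing numbers, the minimax error is equivalent to the packing radius, with constant one, for both kinds of data.

The conical weights and the many-cell lower bound follow [12, 13, 14]. The first capacity is the maximum diversity of [18], and the ordered one is a weighted relative of the eluder dimension [19]. In infinite dimension we use defensive forecasting [20] and moment matching [21].

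Section 2 describes the model and the estimator, and Section 3 lists the assumptions. Section 4 contains the results and their proofs. Section 5 computes explicit constants.

## 2. Model Formulation

Let $(\mathcal F,d)$ be an infinite compact metric space. For a semi-metric, identify the points at distance zero. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathcal F\times(0,\infty]$, and let $h^x$ be the conditional hazard function. Fix $\mathcal S=[a,b]$ with $0<a<b$.

We observe $(X_i,Y_i)$ for $-n\le i\le-1$, together with $X_0$. The error of a forecast $\widehat h$ is
$$\mathcal E(\widehat h)=\sup_{y\in\mathcal S}|\widehat h(y)-h^{X_0}(y)|.$$
For $0<\alpha<1$ put
$$q_n^{\rm erg}(\alpha)=\inf\Big\{t>0:\ \inf_{\widehat h}\sup_{\mathbb P}\mathbb P(\mathcal E(\widehat h)>t)\le\alpha\Big\}.$$
The supremum is over all stationary ergodic processes satisfying (H1) and (H2) below. Restricting it to i.i.d. processes defines $q_n^{\rm iid}(\alpha)$. The law of $X_0$ is unrestricted in both cases.

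With the constants $A,L,\gamma$ of (H2), set
$$p=2+\frac1\gamma,\qquad \sigma^2=Ae^{Ab},\qquad \kappa=\frac{(\gamma+1)(2\gamma+1)}{2\gamma^3}\,\sigma^2L^{1/\gamma}.$$
For $0<t<1$ define
$$\ell(t)=\gamma^{-1}\log(1/t),\qquad m(t)=\kappa\,t^{-p}\log(1/t),\qquad k_t(x,x')=\big(1-d(x,x')/t\big)_+^p,$$
and the cones
$$\psi^t_{c,z}(x,y)=\big(t-d(c,x)-L|y-z|^\gamma\big)_+ .$$
Direct integration gives
$$\int_{\mathbb R}\psi^t_{c,z}(x,y)^2\,dy=2\sigma^2\ell(t)\,\frac{k_t(c,x)}{m(t)}.\tag{1}$$

Fix $0<\varepsilon\le1/(2p)$. Let $\mathcal C_t$ be a maximal $\varepsilon t$-separated subset of $\mathcal F$, and let $c_t(x)\in\mathcal C_t$ be a measurable choice of a point within $\varepsilon t$ of $x$. Let $\mathcal Z_t\subset\mathcal S$ be a grid of $O(e^{\ell(t)})$ points such that each $y\in\mathcal S$ has a grid point $z(y)$ with $L|y-z(y)|^\gamma\le\varepsilon t$.

Put $c=c_t(X_0)$. Let $j_t$ be the smallest $j\le n$, if there is one, such that
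$$\sum_{i=1}^jk_t(c,X_{-i})\ge(1+\varepsilon)m(t).$$
The estimator is a ratio of occurrences to exposure over the last $j_t$ observations:
$$\widehat h_t(y)=\frac{\sum_{i=1}^{j_t}\psi^t_{c,z(y)}(X_{-i},Y_{-i})}{\sum_{i=1}^{j_t}\int_0^{Y_{-i}}\psi^t_{c,z(y)}(X_{-i},u)\,du}.\tag{2}$$
It is set to zero when the denominator vanishes. Finally, let $\widehat t$ be the smallest $t\in\{(1+\varepsilon)^{-j}:j\ge1\}\cap(0,1/\log n]$ for which $j_t$ exists, and put $\widehat h=\widehat h_{\widehat t}$. If there is no such $t$, put $\widehat h=0$ and $\widehat t=A$.

## 3. Assumptions and Notations

Let $\mathfrak G_i$ be the $\sigma$-field generated by $X_i$ and all $(X_j,Y_j)$ with $j<i$. Let $\delta(N)$ be the largest possible minimum distance among $\lceil N\rceil$ points of $\mathcal F$.

**(H1)** For all $y\ge0$, $\ \mathbb P(Y_i>y\mid\mathfrak G_i)=\exp\big(-\int_0^yh^{X_i}(u)\,du\big)$.

**(H2)** For known $A,L>0$ and $0<\gamma\le1$, we have $0\le h\le A$ and
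$$|h^x(y)-h^{x'}(y')|\le d(x,x')+L|y-y'|^\gamma\qquad(x,x'\in\mathcal F,\ y,y'\ge0).$$

**(H3)** $\mathcal F$ is doubling: every ball can be covered by a fixed number of balls of half its radius.

**(H4)** $\mathcal F$ is infinite-dimensional: $\log\delta(N)/\log N\to0$ as $N\to\infty$.

Assumption (H1) corresponds to (H4)(iii) of [5]. It leaves the dynamics of the covariates free. Assumption (H2) is the analogue, for the hazard, of the Hölder condition of [5]. It covers every exponent $\beta\le1$ in $x$, because $L_1d^\beta$ is again a metric. Assumptions (H3) and (H4) are alternatives. The first holds for semi-metrics based on finitely many coefficients of a curve, and the second for Hölder or Sobolev balls of curves.

We use two capacities. The first is
$$\operatorname{Cap}(t)=\Big(\inf_\mu\iint k_t\,d\mu\,d\mu\Big)^{-1},$$
where $\mu$ runs over the probability measures on $\mathcal F$. The *ordered capacity* is
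$$\operatorname{Cap}^*(t)=\sup\Big\{\sum_iw_i:\ w_i\ge0,\ \sum_{j\le i}w_jk_t(x_i,x_j)\le1\text{ for all }i\Big\},$$
where the supremum is over finite sequences $(x_i,w_i)$. Both are nonincreasing in $t$. Define
$$t_n=\inf\{t<1/e:m(t)\operatorname{Cap}(t)\le\alpha n\},\qquad t_n^*=\inf\{t<1/e:m(t)\operatorname{Cap}^*(t)\le\alpha n\}.$$
We shall often use
$$m(\lambda t)\ge\lambda^{-p}m(t)\qquad(0<\lambda\le1).\tag{3}$$

Write $Z_t=\sum_{i=1}^nk_t(X_0,X_{-i})$. Constants $C$ may depend on $\mathcal F$, on the model constants and on fixed auxiliary parameters. They never depend on $n$, $t$ or the process.

## 4. Main results

**Theorem 4.1.** *Under (H1), (H2) and (H3), for every $\alpha\in(0,1)$,*
$$q_n^{\rm erg}(\alpha)\sim t_n^*,\qquad q_n^{\rm iid}(\alpha)\sim t_n .$$
*In particular,*
$$q_n^{\rm iid}(\alpha)\le q_n^{\rm erg}(\alpha)\le(1+o(1))\,q^{\rm iid}_{\lfloor n/2\rfloor}(\alpha).$$

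The upper bounds are attained by the estimator of Section 2, which does not depend on $\alpha$.

**Theorem 4.2.** *Assume (H3). Taking suprema over all stationary processes satisfying (H1) and (H2), we have*
$$\sup_{\mathbb P}\mathbb P\big(\mathcal E(\widehat h)>(1+2\varepsilon)\widehat t\,\big)\to0,\qquad \limsup_n\sup_{\mathbb P}\mathbb P\big(\widehat t>(1+6\varepsilon)t_n^*\big)<\alpha .$$
*Over i.i.d. processes, the second statement holds with $t_n$ in place of $t_n^*$.*

**Theorem 4.3.** *Under (H1), (H2) and (H4), for all $\alpha,\varepsilon\in(0,1)$ and all large $n$,*
$$(1-\varepsilon)\,\delta(n^{1+\varepsilon})\le q_n^{\rm iid}(\alpha)\le q_n^{\rm erg}(\alpha)\le(1+\varepsilon)\,\delta(n^{1-\varepsilon}).$$
*If moreover $u\mapsto\delta(e^u)$ is regularly varying at infinity, then*
$$q_n^{\rm erg}(\alpha)\sim q_n^{\rm iid}(\alpha)\sim\delta(n).$$

Theorems 4.1 and 4.2 rest on four intermediate lemmas. The first two give the upper bound.

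**Lemma 4.4.** *For every stationary covariate sequence and every $u>0$,*
$$\mathbb P(Z_t<u)\le(u+1)\operatorname{Cap}^*(t)/n .$$
*For an i.i.d. sequence,*
$$\mathbb P(Z_t<u)\le(1+\varepsilon)u\operatorname{Cap}(t)/n+(1+\varepsilon)/(\varepsilon^2u).$$

**Lemma 4.5.** *Under (H1)–(H3), for small $t$, every $n$ and every stationary process,*
$$\mathbb P\big(j_t\text{ exists and }\mathcal E(\widehat h_t)>(1+2\varepsilon)t\big)\le C\,t^{\varepsilon/(2\gamma)}.$$

The next two give the lower bound.

**Lemma 4.6.** *Assume (H3) and fix $\varepsilon\in(0,1/4)$. For each small $t$ there is a prior on the class (H2) with the following property. Let $x_0,\dots,x_n$ satisfy $\sum_{j\ge1}k_t(x_0,x_j)\le m(t)$. Given $h$, let $Y_1,\dots,Y_n$ be independent with hazards $h^{x_1},\dots,h^{x_n}$. Then the Bayes probability of*
$$\sup_{\mathcal S}|\widetilde h-h^{x_0}|<(1-3\varepsilon)t$$
*tends to zero as $t\to0$, uniformly in $n$, in the points and in the estimator $\widetilde h$.*

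**Lemma 4.7.** *Assume (H3). Let $\eta>0$, and let $t=t(n)\to0$ with $m(t)=o(n)$. For large $n$ there is a periodic covariate sequence with uniform phase such that*
$$\mathbb P(Z_t\le m(t))\ge\min\{1,m(t)\operatorname{Cap}^*(t)/n\}-\eta .$$
*There is also an i.i.d. sequence satisfying this bound with $\operatorname{Cap}$ in place of $\operatorname{Cap}^*$.*

We start with a technical lemma. Let $M(t)$ be the largest number of points of $\mathcal F$ at mutual distances at least $t$.

**Lemma 4.8.** *For $0<\eta<1$,*
$$M(t)\le\operatorname{Cap}(t)\le\operatorname{Cap}^*(t)\le2\operatorname{Cap}(t)\le2\eta^{-p}M((1-\eta)t).$$
*Moreover, there are finitely supported probability measures $\mu$ with $\int k_t(x,\cdot)\,d\mu=1/\Gamma$ on their support, where $\Gamma$ is arbitrarily close to $\operatorname{Cap}(t)$.*

*Proof.* Since $k_t$ is continuous, finitely supported measures suffice in the definition of $\operatorname{Cap}$. A minimiser of the energy on a finite set has, on its support, a potential equal to its energy. This gives the last assertion. The weights $\Gamma\mu(\{x\})$ are admissible in any order, so $\operatorname{Cap}\le\operatorname{Cap}^*$.

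For admissible weights with sum $W$, the symmetry of $k_t$ gives
$$\frac{W^2}{\operatorname{Cap}(t)}\le\sum_{i,j}w_iw_jk_t(x_i,x_j)\le2\sum_iw_i\sum_{j\le i}w_jk_t(x_i,x_j)\le2W .$$
Hence $\operatorname{Cap}^*\le2\operatorname{Cap}$.

The uniform measure on a $t$-separated set gives the first inequality. For the last, note that $k_t\ge\eta^p$ on pairs at distance less than $(1-\eta)t$. By the Motzkin–Straus theorem [22], two independent vertices drawn from any law on a finite graph are equal or adjacent with probability at least the reciprocal of the independence number. So the energy is at least $\eta^p/M((1-\eta)t)$. □

In particular both capacities tend to infinity as $t\to0$. Under (H3) they grow at most polynomially in $1/t$, so $t_n$ and $t_n^*$ are bounded by a negative power of $n$.

*Proof of Lemma 4.4.* Call $i\in\{1,\dots,n\}$ sparse if $\sum_{1\le j<i}k_t(X_i,X_j)<u$. The sparse points, each with weight $1/(u+1)$, form an admissible sequence. So there are at most $(u+1)\operatorname{Cap}^*(t)$ of them. By stationarity, each $i$ is sparse with probability at least $\mathbb P(Z_t<u)$. This proves the first bound.

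In the i.i.d. case let $\mu$ be the covariate law, $U(x)=\int k_t(x,\cdot)\,d\mu$ and $G=\{nU\le(1+\varepsilon)u\}$. Then
$$\frac{\mu(G)^2}{\operatorname{Cap}(t)}\le\iint_{G\times G}k_t\,d\mu\,d\mu\le\frac{(1+\varepsilon)u}{n}\,\mu(G).$$
Given $X_0=x\notin G$, the variable $Z_t$ has mean $nU(x)$ and variance at most $nU(x)$. Chebyshev's inequality gives the second term. □

*Proof of Lemma 4.5.* Write $\ell=\ell(t)$ and $m=m(t)$. Fix $c\in\mathcal C_t$ and $z\in\mathcal Z_t$, and put $\psi_i=\psi^t_{c,z}(X_i,\cdot)$ and $k_i=k_t(c,X_i)$. Define
$$\xi_i=\psi_i(Y_i)-\int_0^{Y_i}\psi_i\,h^{X_i},\qquad Q_i=\int_0^{Y_i}\psi_i^2,\qquad\zeta_i^\pm=\pm\xi_i-Q_i .$$

*Step 1: reduction to a sign.* On the support of $\psi_i$, (H2) gives $|h^{X_i}-h^c(z)|\le t-\psi_i$. Hence, for any window of indices with positive exposure,
$$\bigg|\frac{\sum\psi_i(Y_i)}{\sum\int_0^{Y_i}\psi_i}-h^c(z)\bigg|\le t+\frac{|\sum\xi_i|-\sum Q_i}{\sum\int_0^{Y_i}\psi_i}.$$
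Suppose that $\sum\zeta_i^\pm<0$ over the window of (2), for both signs and all $z$. Then the exposures are positive and $\mathcal E(\widehat h_t)\le(1+2\varepsilon)t$.

*Step 2: windows with a given start.* Write $\mathbb E_i=\mathbb E(\cdot\mid\mathfrak G_i)$. The counting process martingale associated with $Y_i$ gives
$$\mathbb E_i\xi_i=0,\qquad\mathbb E_i\xi_i^2=\mathbb E_i\int_0^{Y_i}\psi_i^2h^{X_i}\le A\,\mathbb E_iQ_i .$$
Also $|\zeta_i^\pm|\le Ct$ and $Q_i\le Ct^p$. A second-order expansion therefore yields
$$\mathbb E_ie^{\zeta_i^\pm/A}\le1-(1-Ct)\frac{\mathbb E_iQ_i}{2A}\le\exp\Big(-(1-o(1))\frac{\ell k_i}{m}\Big).$$
The last step uses (1) and the fact that the survival function is at least $e^{-Ab-o(1)}$ on the support of $\psi_i$. The $o(1)$ is deterministic and uniform as $t\to0$.

Let $B_{s,c}$ be the event that $k_s>0$ and that, for some $u\ge s$, some $z$ and some sign,
$$\sum_{i=s}^uk_i\ge(1+\varepsilon)m\qquad\text{and}\qquad\sum_{i=s}^u\zeta_i^\pm\ge0 .$$
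The maximal inequality for nonnegative supermartingales gives
$$\mathbb P(B_{s,c}\mid\mathfrak G_s)\le2|\mathcal Z_t|\,e^{-(1+\varepsilon-o(1))\ell}\,\mathbf 1_{\{d(c,X_s)<t\}}\le Ce^{-\varepsilon\ell/2}\,\mathbf 1_{\{d(c,X_s)<t\}}.$$
By (H3), each point is within $t$ of at most $C$ centres. Hence $\sum_c\mathbb P(B_{0,c})\le Ce^{-\varepsilon\ell/2}$.

*Step 3: the window actually used.* The process can choose $X_0$ after seeing the earlier responses, so the start of the window is not a stopping time. We use stationarity to move this start to time zero.

Let $W_{j,c}$ be the event that $c_t(X_j)=c$ and that the window built at time $j$ starts at time $0$. By Step 1 and stationarity, the probability in the lemma is at most
$$\sum_c\sum_{j=1}^n\mathbb P\big(c_t(X_0)=c,\ j_t=j,\ B_{-j,c}\big)=\sum_c\mathbb E\Big[\mathbf 1_{B_{0,c}}\sum_{j=1}^n\mathbf 1_{W_{j,c}}\Big].$$
On $W_{j,c}$, the sum $\sum_{i=0}^{j-1}k_i$ lies in $[(1+\varepsilon)m,(1+\varepsilon)m+1)$, and $k_j\ge(1-\varepsilon)^p\ge1/2$. So for each $c$ at most two of the events $W_{j,c}$ occur. The bound is thus at most $Ce^{-\varepsilon\ell/2}=Ct^{\varepsilon/(2\gamma)}$. □

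*Proof of Lemma 4.6.* *Step 1: the prior.* By (H3), we can colour $\mathcal C_t$ with a bounded number of colours so that points of the same colour are at distance at least $2t$. Fix a small $\eta>0$, to be chosen in terms of $\varepsilon$. In $[b-\eta,b]\subset\mathcal S$ place as many consecutive cells $I_l$ of length $2(2t/L)^{1/\gamma}$ as possible, with midpoints $z_l$. Assign the colours to the cells cyclically.

Put $A'=A-t$, $\tau=(1-2\varepsilon)t$ and
$$h=A'+\sum_l\ \sum_{c\text{ of the colour of }I_l}s_{l,c}\,\psi^\tau_{c,z_l},$$
where the $s_{l,c}$ are independent uniform signs. The vertices of the cones are at distance at least $2t$ for the metric $d(x,x')+L|y-y'|^\gamma$. So the cones have disjoint supports, and their signed sum is 1-Lipschitz for this metric. Thus (H2) holds.

Let $c=c_t(x_0)$, and let $\mathcal L$ index the cells of its colour. Then $|\mathcal L|\ge e^\ell/C$, where $\ell=\ell(t)$. Condition on all signs except $s_l=s_{l,c}$, $l\in\mathcal L$. We have $s_l(h^{x_0}(z_l)-A')\ge(1-3\varepsilon)t$. An estimator with error less than $(1-3\varepsilon)t$ therefore recovers every $s_l$.

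*Step 2: the available information.* Put $\psi_{jl}=\psi^\tau_{c,z_l}(x_j,\cdot)$. The number $v_j=\int\psi_{jl}^2$ does not depend on $l$. Since
$$(\tau-d(c,x_j))_+\le(1-\varepsilon)(t-d(x_0,x_j))_+,$$
formula (1) gives $\sum_jv_j\le2(1-\varepsilon)^p\sigma^2\ell$.

The hazard equals $A'$ before time $b-\eta$. So for small $\eta$ and $t$, the sum
$$V=\sum_jv_j\mathbf 1_{\{Y_j>b-\eta\}}$$
has mean at most $2A(1-2\varepsilon)\ell$. Its variance is $O(t^p\ell)$. Hence $G=\{V\le2A(1-\varepsilon)\ell\}$ has probability $1-o(1)$.

*Step 3: the signs cannot all be recovered.* Let $\mathbb P_0$ be the law obtained by setting $s_l=0$ for $l\in\mathcal L$. The likelihood ratio with respect to $\mathbb P_0$ is $\prod_{l\in\mathcal L}\Lambda_l^{s_l}$, where
$$\log\Lambda_l^\pm=\sum_j\Big[\log\big(1\pm\psi_{jl}(Y_j)/A'\big)\mp\int_0^{Y_j}\psi_{jl}\Big].$$
Let $\mathbb E^l$ denote expectation under $\mathbb P_0$ given the survival data up to the left end of $I_l$. The variables $\Lambda_l^\pm$ are determined by the data up to the right end of $I_l$, and $\mathbb E^l\Lambda_l^\pm=1$.

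Compensating the jumps, we can write $\log\Lambda_l^\pm=N_l^\pm-D_l^\pm$, where $N_l^\pm$ is conditionally centred and
$$D_l^\pm=\sum_j\int_0^{Y_j}\big[\pm\psi_{jl}-A'\log(1\pm\psi_{jl}/A')\big]\le(1+o(1))\frac{V}{2A}.$$
Moreover $\mathbb E^l(N_l^\pm)^2\le CV$. On $G$, Jensen's inequality gives
$$\mathbb E^l\min(\Lambda_l^+,\Lambda_l^-)\ge\exp\big(-(1-\varepsilon+o(1))\ell-C\sqrt\ell\,\big)\ge e^{-(1-\varepsilon/2)\ell}.$$
Use $\max(\Lambda^+,\Lambda^-)=\Lambda^++\Lambda^--\min(\Lambda^+,\Lambda^-)$ and condition successively on the cells. The probability of recovering all the signs is at most
$$o(1)+\mathbb E_0\Big[\mathbf 1_G\prod_{l\in\mathcal L}\tfrac12\max(\Lambda_l^+,\Lambda_l^-)\Big]\le o(1)+\big(1-\tfrac12e^{-(1-\varepsilon/2)\ell}\big)^{|\mathcal L|}.$$
This tends to zero. □

*Proof of Lemma 4.7.* Write $m=m(t)$. It suffices to prove the bounds for small $\eta$ with an absolute multiple of $\eta$ in place of $\eta$.

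*Step 1: a long sparse sequence.* Take admissible $(x_i,w_i)$ with $\sum w_i\ge(1-\eta)\operatorname{Cap}^*(t)$. Replace each $x_i$ by an independent Poisson number of copies, with mean $(1-\eta)mw_i$. Delete every copy for which the sum of $k_t$ over the preceding copies exceeds $m$.

By the Mecke formula and Chebyshev's inequality, the expected number of deletions is at most $1/(\eta^2m)$ times the expected number of copies. So there is a sequence $z_1,\dots,z_B$ with
$$\sum_{j<i}k_t(z_i,z_j)\le m\quad\text{for all }i,\qquad B\ge(1-3\eta)m\operatorname{Cap}^*(t).\tag{4}$$
The first property passes to subsequences. It implies that a set of diameter at most $t/2$ contains at most $2^pm+1$ terms.

*Step 2: separation into small clusters.* We use the ball-growing argument of [23]. Among the remaining terms, choose $z$ whose closed ball of radius $t$ contains the most remaining terms. Let $n_j$ be the number of remaining terms within $jt$ of $z$. By (H3), $n_j/n_1$ is bounded by a fixed polynomial in $j$. So $n_{j+1}\le(1+\eta)n_j$ for some $j\le R$, where $R$ depends only on $\eta$ and $\mathcal F$.

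Declare the terms within $jt$ of $z$ to be a cluster, discard the other terms within $(j+1)t$, and repeat. The clusters contain at least $B/(1+\eta)$ terms in total. They are at mutual distances greater than $t$. Each has at most $Cm\le\eta n$ terms.

*Step 3: the periodic design.* Remove one cluster and use one of its points as an idle point. List the other clusters consecutively, each in its original order, and keep at most $n$ terms. Pad the list with the idle point to length $P=n+\lceil\eta n\rceil+1$. Repeat it periodically, with a uniform phase.

Consider a time at which the current term is not the idle point. The previous passage through its cluster ended more than $n$ steps ago. All terms outside its cluster are farther than $t$ from it. By (4), $Z_t\le m$. The proportion of such times is at least
$$\frac1P\min\Big\{n,\ \frac B{1+\eta}-\eta n\Big\},$$
which gives the first assertion.

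*Step 4: the independent design.* Take $\mu$ from Lemma 4.8 with $\Gamma\ge(1-\eta)\operatorname{Cap}(t)$, and put $\theta=\min\{1,(1-\eta)m\Gamma/n\}$. Use the law that draws from $\mu$ with probability $\theta$ and otherwise equals a fixed point $z$.

A set of diameter at most $t/2$ has $\mu$-measure at most $2^p/\Gamma$. So by (H3) the ball of radius $t$ about $z$ has $\mu$-measure $o(1)$. Given that $X_0$ is a point of the support of $\mu$ outside this ball, $Z_t$ has mean $n\theta/\Gamma\le(1-\eta)m$ and variance at most $m$. Hence $\mathbb P(Z_t\le m)\ge\theta(1-o(1))$. □

*Proof of Theorem 4.2.* Sum the bound of Lemma 4.5 over the geometric grid below $1/\log n$. The sum tends to zero, which proves the first assertion.

For the second, choose a grid value $t\le(1+6\varepsilon)t_n^*$ such that $t'=(1-\varepsilon)t\ge(1+2\varepsilon)t_n^*$. For large $n$ we have $t\le1/\log n$. The triangle inequality gives
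$$k_t(c_t(X_0),\cdot)\ge(1-\varepsilon)^pk_{t'}(X_0,\cdot).$$
By (3), $\widehat t>t$ therefore implies $Z_{t'}<(1+\varepsilon)m(t')$. Again by (3),
$$m(t')\operatorname{Cap}^*(t')\le(1+\varepsilon)^{-p}\alpha n .$$
Lemma 4.4 bounds $\mathbb P(\widehat t>t)$ by $(1+\varepsilon)^{1-p}\alpha+o(1)$.

In the i.i.d. case the same argument with $t_n$ gives $(1+\varepsilon)^{2-p}\alpha+o(1)$. Since $p\ge3$, both limits are less than $\alpha$. □

*Proof of Theorem 4.1.* The upper bounds follow from Theorem 4.2, since $\varepsilon$ is arbitrary.

For the ergodic lower bound put $t=(1-\varepsilon)^2t_n^*$. By (3),
$$m(t)\operatorname{Cap}^*(t)\ge(1-\varepsilon)^{-p}\alpha n .$$
Also $m(t)\le Cm(2t_n^*)\le Cn/\operatorname{Cap}^*(2t_n^*)=o(n)$.

Take the periodic design of Lemma 4.7, draw $h$ independently from the prior of Lemma 4.6, and generate conditionally independent responses. For each $h$ the process satisfies (H1). It is ergodic, being a factor of the product of a cyclic rotation and a Bernoulli shift.

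Apply Lemma 4.6 conditionally on the covariates. For every estimator, the Bayes probability of $\mathcal E\ge(1-3\varepsilon)t$ is at least
$$\min\{1,(1-\varepsilon)^{-p}\alpha\}-\eta-o(1).$$
This exceeds $\alpha$ for small $\eta$ and large $n$. Letting $\varepsilon\to0$ gives $\liminf q_n^{\rm erg}/t_n^*\ge1$. The i.i.d. lower bound is obtained in the same way from the second design.

Finally, $\operatorname{Cap}^*\le2\operatorname{Cap}$ gives $t_n^*\le t_{\lfloor n/2\rfloor}$. □

Under (H4) there is no bound on the number of centres near a point, so Step 2 of Lemma 4.5 is unavailable. Theorem 4.3 needs a different estimator and a different prior.

*Proof of Theorem 4.3.* It suffices to prove the bounds for small $\varepsilon$ with factors $1\pm C\varepsilon$, because $\delta$ is nonincreasing. The last assertion then follows by letting $\varepsilon\to0$.

*Upper bound.* Put $N=\lceil n^{1-\varepsilon}\rceil$ and $\delta=\delta(N)$. By (H4), $\delta=n^{-o(1)}$. Divide $\mathcal S$ into intervals of equal length $w\asymp\delta^{1/\gamma}$ with $Lw^\gamma\le\varepsilon\delta$. Fix one interval $I$, and put
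$$O_i=\mathbf 1_{\{Y_i\in I\}},\qquad R_i=|I\cap[0,Y_i]|.$$
By (H1),
$$\mathbb E(R_i\mid\mathfrak G_i)=r(X_i)\ge we^{-Ab},\qquad\mathbb E(O_i\mid\mathfrak G_i)=f(X_i)\,r(X_i),$$
where $f(x)$ is a weighted mean of $h^x$ over $I$. Thus $|f(x)-h^x(y)|\le\varepsilon\delta$ on $I$, and $|f(x)-f(x')|\le d(x,x')+2\varepsilon\delta$.

We first construct sequential forecasts $u_1,\dots,u_n$ of $f(X_1),\dots,f(X_n)$. Let $\mathcal V=\varepsilon\delta\mathbb Z\cap[0,A]$. An *expert* is a family $g=(g_v)_{v\in\mathcal V}$ of subsets of $\{1,\dots,n\}$, each with at most $N$ elements. The logarithm of the number of experts is at most
$$\Lambda=|\mathcal V|\,N\log(n+1)=n^{1-\varepsilon+o(1)}.$$

A level $v$ is *active* for $g$ at time $i$ if $d(X_i,X_j)\le\delta$ for some $j\in g_v$ with $j\le i$. Put $\delta'=(1+3\varepsilon)\delta$ and
$$a_{gi}=\max\big(\{0\}\cup\{v-\delta':v\text{ active}\}\big),\qquad b_{gi}=\min\big(\{A\}\cup\{v+\delta':v\text{ active}\}\big),$$
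$$s_{gi}(u)=(a_{gi}-u)_+-(u-b_{gi})_+ .$$
The function $s_{gi}$ is continuous, and $s_{gi}(0)\ge0\ge s_{gi}(A)$.

Start with uniform probability weights $\pi_1(g)$. Let $u_i$ be the smallest zero in $[0,A]$ of $\sum_g\pi_i(g)s_{gi}$. With $\lambda=\sqrt{\Lambda/n}$, update
$$\pi_{i+1}(g)=\pi_i(g)\big(1+\lambda\,s_{gi}(u_i)(O_i-u_iR_i)\big).$$
For large $n$ the weights stay positive, and by the choice of $u_i$ they sum to one. Since $\pi_{n+1}(g)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every expert satisfies
$$\sum_is_{gi}(u_i)(O_i-u_iR_i)\le C\sqrt{n\Lambda}.$$
For each fixed $g$, the variables $u_i$ and $s_{gi}(u_i)$ are $\mathfrak G_i$-measurable. Azuma's inequality and a union bound over the experts give
$$\mathbb E\max_g\sum_is_{gi}(u_i)\big(f(X_i)-u_i\big)r(X_i)\le C\sqrt{n\Lambda}.\tag{5}$$

We now choose an expert with hindsight. Let $v(i)\in\mathcal V$ satisfy $v(i)\le f(X_i)<v(i)+\varepsilon\delta$. Going through $i=1,\dots,n$, put $i$ in $g_{v(i)}$ unless $X_i$ is within $\delta$ of a point already placed there. The points of each $g_v$ are at mutual distances greater than $\delta(N)$, so there are fewer than $N$ of them.

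For this expert, every level active at time $i$ is within $\delta'$ of $f(X_i)$, and the level $v(i)$ is active. Hence
$$f(X_i)-(1+4\varepsilon)\delta\le a_{gi}\le f(X_i)\le b_{gi}\le f(X_i)+(1+4\varepsilon)\delta .$$
All its terms in (5) are therefore nonnegative. A term is at least $\varepsilon\delta^2we^{-Ab}$ whenever $|u_i-f(X_i)|>(1+5\varepsilon)\delta$. It follows that
$$\frac1n\sum_{i=1}^n\mathbb P\big(|u_i-f(X_i)|>(1+5\varepsilon)\delta\big)\le\frac{C\sqrt{\Lambda/n}}{\delta^2w}=n^{-\varepsilon/2+o(1)}.$$

For each $i\le n$, apply the rule defining $u_i$ to the last $i-1$ observed pairs and to $X_0$. Let $\widehat h$ on $I$ be a median of these $n$ forecasts. It can differ from $f(X_0)$ by more than $(1+5\varepsilon)\delta$ only if at least half of the forecasts do. By stationarity and Markov's inequality, this has probability at most $n^{-\varepsilon/2+o(1)}$. There are $n^{o(1)}$ intervals, so
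$$\mathbb P\big(\mathcal E(\widehat h)>(1+6\varepsilon)\delta\big)\to0$$
uniformly over all stationary processes satisfying (H1) and (H2).

*Lower bound.* Now put $N=\lceil n^{1+\varepsilon}\rceil$, $\delta=\delta(N)$ and $t=\delta/(1+2\varepsilon)$. Let the covariates be i.i.d. and uniform on $N$ points $x_1,\dots,x_N$ at mutual distances at least $\delta$. Fix an integer $k>1/\varepsilon$. With probability tending to one, $X_0$ is a new point and no point is drawn more than $k$ times. Call this event $G$.

There is a probability law $\nu$ on $[-\varepsilon,1]$ with an atom $\theta>0$ at $1$ whose odd moments of order at most $k$ vanish. Indeed, let $P$ be an odd polynomial with $\int_{-\varepsilon}^\varepsilon u^jP(u)\,du=1$ for all odd $j\le k$. For small $\theta$, give mass $\theta$ to the point $1$ and density $(1-\theta)/(2\varepsilon)-\theta P$ to $[-\varepsilon,\varepsilon]$.

Choose functions $\varphi_l(y)=(t-\frac L4|y-z_l|^\gamma)_+$ with disjoint supports in $\mathcal S$. Their number can be taken to tend to infinity. Put $\Phi_l(y)=\int_0^y\varphi_l$, so that $\Phi_l=o(1)$ uniformly.

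Let the $s_l$ be uniform signs and let the $U_{il}$ have law $\nu$, all independent. Put $a_{il}=s_lU_{il}$ and
$$h^{x_i}(y)=\frac A2+\sum_l\frac{a_{il}\varphi_l(y)}{1-a_{il}\Phi_l(y)}.$$
For large $n$, this function takes values in $[0,A]$ and is $\gamma$-Hölder in $y$ with constant at most $L$. For a fixed $l$, all the $a_{il}$ lie in an interval of length $1+\varepsilon$. So
$$|h^{x_i}-h^{x_j}|\le(1+\varepsilon+o(1))t\le\delta .$$
McShane's Lipschitz extension, truncated to $[0,A]$, gives a hazard on all of $\mathcal F$ satisfying (H2).

The survival function at $x_i$ is $e^{-Ay/2}\prod_l(1-a_{il}\Phi_l(y))$. Hence the density is affine in each $a_{il}$. On $G$, the likelihood is a polynomial of degree at most $k$ in each $a_{il}$. Its average over the $U_{il}$ therefore does not depend on the signs $s_l$.

Thus, given the data and $G$, the coefficients $a_{il}$ attached to the new point $X_0$ are independent in $l$. Each equals $1$ with probability $\theta/2$ and $-1$ with probability $\theta/2$. Whatever the forecast, its error at $z_l$ is at least $(1-o(1))t$ with conditional probability at least $\theta/2$, independently in $l$. So the Bayes probability of $\mathcal E\ge(1-o(1))t$ tends to one. □

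## 5. Explicit Constants

The values in this section are computed from the theorems; no simulation is involved. We first take $\mathcal F=[0,1]^D$ and $d(x,x')=L_1|x-x'|$, with the Euclidean norm. Let $\omega_D$ be the volume of the unit ball, and put
$$J=\int_{\mathbb R^D}(1-|x|)_+^p\,dx=\omega_D\frac{D!\,\Gamma(p+1)}{\Gamma(p+D+1)},\qquad r_n=\Big(\frac{\kappa L_1^D\log n}{(p+D)J\,\alpha n}\Big)^{1/(p+D)}.$$

**Corollary 5.1.** *Assume (H1) and (H2) on this cube. If $D\le3+2/\gamma$, then*
$$q_n^{\rm iid}(\alpha)\sim r_n,\qquad q_n^{\rm erg}(\alpha)\sim2^{1/(p+D)}r_n\sim q^{\rm iid}_{\lfloor n/2\rfloor}(\alpha).$$
*If $D>3+2/\gamma$, then $\liminf q_n^{\rm iid}/r_n>1$ and $\liminf q_n^{\rm erg}/r_n>2^{1/(p+D)}$.*

*Proof.* After rescaling, the cube has side $T=L_1/t$ and the kernel is $k(x)=(1-|x|)_+^p$. By the theorem of Askey and Golubov [24, 25], $k$ is positive definite on $\mathbb R^D$ if and only if $p\ge(D+1)/2$. This is the condition $D\le3+2/\gamma$.

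Give equal weights to the points of a fine lattice in the cube, in lexicographic order. By symmetry, the past of a point carries at most half of the total potential, up to the contribution of the point itself. Letting the mesh tend to zero gives $\operatorname{Cap}^*\ge2T^D/J$.

Suppose that $k$ is positive definite. Let $\nu$ be Lebesgue measure on $[-1,T+1]^D$, and let $\mu$ be a probability measure on the cube. Their mutual energy is $J$, and the energy of $\nu$ is at most $J(T+2)^D$. The Cauchy–Schwarz inequality gives $\operatorname{Cap}\le(T+2)^D/J$. With Lemma 4.8 we obtain
$$\operatorname{Cap}\sim T^D/J,\qquad\operatorname{Cap}^*\sim2T^D/J .$$
The first assertion follows from Theorem 4.1.

Otherwise, since $k$ is radial, its Fourier transform has a negative value $-2\eta$ at some $(\xi,0,\dots,0)$ with $\xi\ne0$. Let $k_1(u)=\int k(u,v)\,dv$ be the marginal kernel on $\mathbb R$. The probability density proportional to $1+\cos\xi u$ on $[0,T]$ has $k_1$-energy $(J-\eta+o(1))/T$. As in Lemma 4.8, there are finitely supported weights on $[0,T]$, of total mass at least $(1-o(1))T/(J-\eta)$, whose $k_1$-potential is at most one on their support.

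Take the product of these weights with a fine lattice in the other $D-1$ variables, and order the points by their second coordinate. The past again carries half of the potential in the limit of small mesh. Hence
$$2\operatorname{Cap}\ge\operatorname{Cap}^*\ge(2-o(1))\,T^D/(J-\eta).$$
Theorem 4.1 gives the second assertion. □

For $\gamma=1$ and $D\le5$, each minimax error is equivalent to the constant in Table 1 multiplied by $\big(\sigma^2LL_1^D\log n/(\alpha n)\big)^{1/(D+3)}$.

TABLE 1. Exact minimax constants for Lipschitz hazards, rounded to three decimals

| Dimension $D$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Independent data | 1.107 | 1.138 | 1.156 | 1.172 | 1.189 |
| Ergodic data | 1.316 | 1.307 | 1.298 | 1.294 | 1.296 |

**Remark 5.1.** In high dimension the problem contains sphere packing. Let $\Delta_D$ be the optimal packing density in $\mathbb R^D$, so that $M(t)\sim2^D\Delta_DT^D/\omega_D$. Apply Lemma 4.8 with $\eta=1/D$. All limit points of $J\operatorname{Cap}^*(t)/T^D$, as $t\to0$, lie between $cD^{-p}2^D\Delta_D$ and $C2^D\Delta_D$, with $c,C>0$ depending only on $\gamma$. An explicit minimax constant in every dimension would thus determine $\Delta_D$ up to a polynomial factor.

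For a functional example, let $\mathcal F$ be the set of 1-Lipschitz curves on $[0,1]$ that vanish at zero. Take $d(x,x')=L_1\|x-x'\|_\infty^\beta$ with $0<\beta\le1$. Kolmogorov and Tikhomirov [26] showed that the binary logarithm of the largest number of such curves at mutual uniform distances greater than $r$ is equivalent to $2/r$. Theorem 4.3 gives, for every $\alpha$,
$$q_n^{\rm erg}(\alpha)\sim q_n^{\rm iid}(\alpha)\sim L_1\Big(\frac2{\log_2n}\Big)^\beta .$$

## 6. Conclusion

Under (H1) and (H2), forecasting a conditional hazard requires neither mixing nor a conditional small ball hypothesis. On compact doubling spaces, passing from independent to arbitrary ergodic data replaces a capacity by its ordered version. This costs asymptotically at most half of the sample, and the bound is attained. On infinite-dimensional compact spaces with regularly varying packing radius, the minimax error does not change to first order.

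The comparison is between the two worst cases over the covariate law, and the constants in (H2) are assumed known. The infinite-dimensional estimator of Theorem 4.3 is not computationally practical. We have not treated spaces that satisfy neither (H3) nor (H4), or smoothness of order greater than one.
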